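# Many equilibria from one

Claude

*Autonomous unpublished manuscript*

### Exact criteria for the value quotients of simple finite causal systems

Research preprint

**Abstract**

Fix a finite loopless dependency graph $D$ and a coordinatewise quotient of finite state sets, and discard coordinates with only one coarse value. A system is *simple* if each point intervention has exactly one solution, and *solvable* if each has at least one. Autio proved that the quotients of simple systems are all simple exactly when the set $P$ of coordinates with merged values contains no cycle. We determine which systems occur as quotients in two cyclic cases. When the fibres on $P$ meet an explicit size bound, the quotients are precisely the solvable systems on $D$ if and only if every cycle lies in $P$. In particular, each finite solvable system on $D$ is a quotient of a finite simple system on the same graph. When $D[P]$ is complete, a finite recursive test characterizes the quotients, provided the fibres on $P$ have at least $(|Y_I|+1)|P|-1$ elements. Here $Y_I$ is the joint state set of the unmerged, or retained, coordinates. On the complete graph with $n$ vertices and none retained, this size is $2n-1$, and $n-2$ can be necessary. No algorithm covers all graphs: on one 13-vertex graph with one retained coordinate, existence of a finite simple lift is undecidable.

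**Keywords.** Causal abstraction; feedback; simple lift; equilibrium selection; hidden state; undecidability.

## 1 Question, background and contribution

Merging values can give a causal system equilibria that it did not have. An observer who knows only the merged mechanisms then faces an inverse problem. Could their several equilibria come from a finer system in which every intervention has a definite outcome? This paper asks when such a finer system exists with the same variables and the same allowed dependencies.

### 1.1 The realization question

Our starting point is Theorem 3.1 of Autio [1]. Let $P$ consist of the coordinates whose value maps are neither injective nor constant. That theorem states that simplicity always passes to the quotient if and only if $D[P]$ is acyclic. For cyclic $D[P]$ it constructs one quotient with two equilibria, and leaves the class of quotients undetermined.

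Every quotient of a simple system is solvable. The converse is harder than deleting surplus solutions. A solution of a large subsystem restricts to a solution of each smaller one, and different large subsystems can require different solutions of the same small one. The small subsystem must serve them all, although its mechanisms cannot see which variables have been clamped.

### 1.2 Earlier work, and what is added

We prove three main results.

1. Theorem 3.1 gives the opposite sharp graph criterion to [1]. For large enough finite fibres, solvability is the *only* restriction on a quotient exactly when every cycle lies in $P$.
2. Theorem 4.2 gives a necessary test for every graph and every quotient map. It implies the preservation direction of [1]. The test is also sufficient when $D[P]$ is complete and the fibres meet an explicit bound.
3. Theorem 6.1 shows that realization with unrestricted finite fibres is undecidable when both a graph and a retained set are prescribed.

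Some assumption on fibre sizes is unavoidable, as Section 5 shows. The single counterexample in [1] needs no such assumption, and we do not reprove it.

Unique solvability under all interventions is studied by Halpern [2] and Bongers et al. [3]. Intervention-preserving abstraction is developed in [4, 5]. Recent work on coarsening cyclic linear models groups variables rather than values [6]. A coarse intervention is known to be potentially ambiguous when its fine representatives have different effects [7, 8]. In our lifts every mechanism commutes exactly with the quotient, so that ambiguity comes from feedback alone.

Several ingredients have precedents. We remove an equilibrium with a hidden negation around a cycle, as in [1]; Baumeler and Wolf use related circuits to select fixed points [9]. Sections 3.3 and 6 reuse the auxiliary clamping argument of [1]. Lemma 3.2 is a standard matching argument between levels of the subset lattice, and its use in Lemma 3.3 was suggested by bounded time-stamps [10]. The main new step is a way to let clamped values select an equilibrium of a subsystem, while any larger unclamped feedback loop overrides that selection.

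## 2 Systems, interventions and simple lifts

We follow the notation of [1]. The graph $D$ is directed and loopless, with vertex set $V$ of size $n$. Each $q_i:X_i\to Y_i$ is a surjection of finite nonempty sets, and $q:X\to Y$ is their product. The sets $q_i^{-1}(y_i)$ are the *fibres* at $i$.

A *system* is a self-map $F$ of such a product. It *respects* $D$ when each $F_i$ reads only the parents of $i$. The intervention $F^{B=b}$ *clamps* the coordinates in $B$ to $b$ and leaves the others *free*. Its solutions form the set

$$\mathrm{Fix}(F^{B=b})=\{x: x_B=b,\ x_i=F_i(x)\text{ for all }i\notin B\}.$$

Solutions for $B=\varnothing$ are *equilibria*.

**Definition 2.1.** A system is *simple* if all these sets are singletons, and *solvable* if none is empty. A *simple lift* of $G:Y\to Y$ along $q$ is a simple $D$-respecting system $F$ with $qF=Gq$. Write $\mathcal Q(D,q)$ for the set of systems having such a lift.

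Members of $\mathcal Q(D,q)$ respect $D$, by surjectivity of the $q_i$. They are solvable, since we can lift a clamp, solve the fine system and project.

**Lemma 2.2.** *(a) Deleting the coordinates with $|Y_i|=1$ does not affect the existence of a simple lift.*

*(b) If each fibre of $q':X'\to Y$ is at least as large as the corresponding fibre of $q$, then $\mathcal Q(D,q)\subseteq\mathcal Q(D,q')$.*

*Proof.* For (a), clamp these coordinates in a given lift. In the other direction, give them constant mechanisms and let no mechanism read them.

For (b), choose coordinatewise maps $\iota:X\to X'$ and $\rho:X'\to X$ that preserve coarse values and satisfy $\rho\iota=\mathrm{id}$. Given a simple lift $F$, put $F'=\iota F\rho$. It respects $D$ and has the same quotient. The map $\rho$ is a bijection from $\mathrm{Fix}(F'^{B=b})$ to $\mathrm{Fix}(F^{B=\rho(b)})$. Its inverse uses $b$ on $B$ and $\iota$ elsewhere. □

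**From now on $|Y_i|\ge2$ for all $i$.** Thus $V=I\sqcup P$, where $q_i$ is injective on the *retained* set $I$ and noninjective on the *partial* set $P$. We identify $X_I$ with $Y_I$. Applying (b) to the identity quotient shows that $\mathcal Q(D,q)$ contains every simple $D$-respecting system on $Y$.

## 3 The realization theorem

**Theorem 3.1.** *Suppose every fibre at every $i\in P$ has at least*

$$k_0=(2^{n+1}|Y|)^{n4^n}$$

*elements. The following are equivalent:*

*(i) Every directed cycle of $D$ lies in $P$.*

*(ii) $\mathcal Q(D,q)$ is the set of all solvable $D$-respecting systems on $Y$.*

*Suppose further that $P=V$ and $D$ is strongly connected. Given a solvable $D$-respecting $G$ and an equilibrium $y^*$, there is a simple lift $F$ whose equilibrium projects to $y^*$ and for which*

$$\mathrm{Fix}(G^{B=\eta})=\bigcup_{b\in q_B^{-1}(\eta)}q\big(\mathrm{Fix}(F^{B=b})\big)\qquad(B\neq\varnothing,\ \eta\in Y_B).\tag{1}$$

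Equation (1) says that every coarse solution under a nonempty intervention is the actual outcome for some fine representative of that intervention. The bound $k_0$ is polynomial in $|Y|$ for a fixed graph. The implication (ii)⇒(i) holds for all fibre sizes.

### 3.1 Preparation: a message that one equation reveals

**Lemma 3.2.** *Let $M,Z$ be finite nonempty sets and $m\ge1$, with $|Z|\ge(|M|+1)m-1$. For $a\in M$ and $S\subseteq Z$ with $|S|<m$, one can choose $d(a,S)\in Z\setminus S$ so that*

$$(a,S)\longmapsto S\cup\{d(a,S)\}$$

*is injective.*

*Proof.* Fix $k<m$. Join each pair $(a,S)$ with $|S|=k$ to the $(k+1)$-element supersets of $S$. Each pair has degree $|Z|-k\ge|M|m$. Each superset has degree $|M|(k+1)\le |M|m$. Counting edges verifies Hall's condition, so some matching covers all the pairs. Combine these matchings over $k$. □

**Lemma 3.3.** *Let $M,Z$ be finite nonempty sets and $E$ a finite set, with $|Z|\ge(|M|+1)|E|-1$. There are simple systems $K^a:Z^E\to Z^E$, indexed by $a\in M$, and a map $\delta:Z^E\to M$ such that*

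$$z_e=K^a_e(z)\text{ for at least one }e\in E\quad\Longrightarrow\quad\delta(z)=a.\tag{2}$$

*If $E\ne\varnothing$, then $\delta$ is onto. If $E=\varnothing$, its one value may be prescribed.*

*Proof.* The empty case is immediate. Otherwise apply Lemma 3.2 with $m=|E|$. Define a family $\mathcal T_a$ of subsets of $Z$ by induction on size: for $|S|<m$, include $S\cup\{d(a,S)\}$ exactly when $S\notin\mathcal T_a$. Include no other sets. Call $d(a,S)$ the *top* of the included set. Injectivity makes tops well defined and the families $\mathcal T_a$ pairwise disjoint.

For each $S$ with $|S|<m$, exactly one $t\in Z$ satisfies

$$S\cup\{t\}\in\mathcal T_a\ \text{ with top }t.\tag{3}$$

Indeed, an element $t\in S$ satisfies (3) exactly when $S\in\mathcal T_a$ and $t$ is its top. An element $t\notin S$ satisfies it exactly when $S\notin\mathcal T_a$ and $t=d(a,S)$. Denote the unique element by $t_a(S)$, and put

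$$K_e^a(z)=t_a(\{z_f:f\ne e\}).$$

Equation $e$ holds exactly when the set of entries of $z$ belongs to $\mathcal T_a$ and has top $z_e$.

Consider an intervention with at least one free coordinate, and let $S$ be the set of clamped values. In a solution all free entries equal the top, so they share a value $t$. The equations then reduce to (3), which has one solution. Hence $K^a$ is simple.

Set $\delta(z)=a$ when the set of entries of $z$ lies in $\mathcal T_a$, and define $\delta$ arbitrarily elsewhere. This gives (2). The equilibrium of $K^a$ decodes to $a$, so $\delta$ is onto. □

### 3.2 Sufficiency: let the clamps select a solution

*Proof of (i)⇒(ii).* Let $G$ be solvable and respect $D$. Let $\mathcal W$ be the family of sets $W$ with $|W|\ge2$ and $D[W]$ strongly connected. By (i), these sets lie in $P$. For each $W\in\mathcal W$, choose a root $r_W\in W$. Write $\partial W$ for the parents of $W$ outside $W$, and put

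$$E_W=\{U\in\mathcal W:U\supsetneq W\}.$$

For $c\in Y_{\partial W}$ and $a\in Y_W$, choose a solution $\sigma_W(c,a)$ of the equations of $G$ in $W$ with boundary values $c$. Solvability makes this possible. Require that $\sigma_W(c,a)=a$ whenever $a$ is itself a solution.

Take a set $Z$ of size $\zeta=2^{n+1}|Y|$. Lemma 3.3, with $M=Y_W$ and $E=E_W$, supplies systems $K^{W,a}$ and a decoder $\delta_W$.

A fine state at $i$ will consist of $y_i$ and finitely many hidden *registers*. The quotient forgets the registers, and clamping $i$ fixes them together with $y_i$. The equation for $y_i$ is $y_i=G_i(y)$, which ensures $qF=Gq$.

**Loops.** A *loop through* $U\in\mathcal W$, rooted at $r\in U$, uses a closed walk $r=v_0,v_1,\dots,v_\ell=r$ in $D[U]$ that visits every vertex of $U$. For $0\le t<\ell$, place a new register $w_t$ at $v_t$. For $t\ge1$ its equation is $w_t=w_{t-1}$. The root *receives* $w_{\ell-1}$, which is stored at one of its parents. The value it *sends* is the right-hand side of the equation for $w_0$.

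Under an intervention on $B$ there are two cases.

- If $U\cap B=\varnothing$, the loop is *intact*. Its equations say that all its registers agree and that the received value equals the sent value.
- Otherwise the loop is *cut*. The received value is that of the last clamped register. The clamps and the sent value determine all the registers, with no further condition.

**The registers for $W$.** For each $W\in\mathcal W$, install three groups of new registers.

*Reports.* For each $j\in W\cup\partial W$, take a shortest walk of positive length from $j$ to $r_W$ whose vertices after the first lie in $W$. Copy $y_j$ along it, using one register at each internal vertex. Let $\hat y_j$ be the value that the root reads from the penultimate vertex. For a walk of length one this is $y_j$ itself.

*Probes.* For each $U\in E_W$, install a $Z$-valued loop through $U$ rooted at $r_W$. Let $z\in Z^{E_W}$ be the vector of received values. On the loop through $U$, the root sends $K^{W,\hat y_W}_U(z)$.

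*Veto.* Install a binary loop through $W$ rooted at $r_W$. The root sends $0$ if

$$\hat y_W=\sigma_W\big(\hat y_{\partial W},\delta_W(z)\big),\tag{4}$$

and otherwise sends the negation of the bit it receives.

Each right-hand side reads only data stored at parents of the vertex concerned. The resulting system $F$ therefore respects $D$.

**Counting solutions.** Fix a fine intervention $B=b$ and a solution $y$ of $G^{B=q_B(b)}$. We count the register assignments that extend $y$. The registers for different sets $W$ do not interact.

The reports are uniquely determined by $y$ and $b$. If $W\cap B=\varnothing$, they satisfy $\hat y_j=y_j$.

Given the reports, the probe equations amount to $K^{W,\hat y_W}$ with the coordinates of cut loops clamped. That system is simple, so the probe registers are uniquely determined too.

A cut veto loop has one solution. An intact one has one solution if (4) holds and none otherwise. Consequently $y$ has at most one extension, and it has one exactly when

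$$y_W=\sigma_W\big(y_{\partial W},\delta_W(z)\big)\tag{5}$$

for every $W\in\mathcal W$ disjoint from $B$. Here $z$ is the probe vector belonging to $W$.

Suppose such a $W$ is not a strong component of $D-B$. The strong component $U$ containing it lies in $E_W$, and the probe through $U$ is intact. By (2), $\delta_W(z)=y_W$. Since $y$ satisfies the equations in $W$, condition (5) holds automatically.

Suppose instead that $W$ is a strong component of $D-B$. Then every $U\in E_W$ meets $B$, so all probes for $W$ are cut. The value $a_W=\delta_W(z)$ depends only on the intervention, and not on $y$.

Fine solutions thus correspond bijectively to coarse solutions satisfying

$$y_W=\sigma_W(y_{\partial W},a_W)\tag{6}$$

on every strong component of $D-B$ with at least two vertices. Process the strong components in topological order. On a singleton, its coarse equation determines its value, because $D$ is loopless. On a larger component, (6) determines one value, and that value satisfies the coarse equations. There is exactly one solution, so $F$ is simple.

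**Fibre sizes.** Form each closed walk from at most $n$ simple paths. A vertex then holds at most $n$ registers of any one loop. The registers for one $W$ at one vertex have at most

$$|Y|\cdot\zeta^{n(2^n-1)}\cdot2^n\le\zeta^{n2^n}$$

joint states. There are at most $2^n$ sets $W$, so all fibres have size at most $k_0$. No register is placed in $I$. Lemma 2.2(b) transfers the lift to the given $q$. □

*Proof of the last assertion of Theorem 3.1.* The case $n=1$ is immediate. Otherwise $V\in\mathcal W$ and $E_V=\varnothing$. Prescribe $\delta_V=y^*$. By (6), the fine equilibrium projects to $y^*$.

Now let $B\ne\varnothing$ and $y\in\mathrm{Fix}(G^{B=\eta})$. Each strong component $W\in\mathcal W$ of $D-B$ has $V\in E_W$, so $\delta_W$ is onto. Its received probe values come from clamped registers, and different probes use different registers. We can therefore choose $b$ over $\eta$ with $a_W=y_W$ for all these $W$ at once. Then $y$ satisfies (6) and lifts. This proves one inclusion in (1), and $qF=Gq$ gives the other. The enlargement in Lemma 2.2(b) preserves both conclusions. □

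### 3.3 Necessity: a copying cycle through a retained coordinate

*Proof of (ii)⇒(i).* Suppose a directed cycle meets $I$. Name two values of each cycle coordinate $0$ and $1$. On the cycle, let $G_i$ be $1$ when the predecessor has value $1$, and $0$ otherwise. Make all other mechanisms constant. An intervention meeting the cycle has one solution, and any other has two. Thus $G$ is solvable.

Suppose $F$ is a simple lift, and let $y$ be either equilibrium of $G$. Let $x$ solve $F^{I=y_I}$. This intervention meets the cycle, so $q(x)=y$. For $i\in I$ we obtain $F_i(x)=G_i(y)=x_i$. Hence $x$ is an equilibrium of $F$. Both coarse equilibria lift, which contradicts simplicity. □

### 3.4 How many equilibria can appear

Let $\mathrm{fix}(D,s)$ be the largest number of equilibria of any $D$-respecting system with $s$ values per coordinate. Its logarithm to base $s$ is Riis's guessing number [11].

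**Corollary 3.4.** *Let $D$ be arbitrary. Suppose $|Y_i|=s$ for $i\in P$ and all fibres on $P$ have at least $k_0$ elements. Some member of $\mathcal Q(D,q)$ has at least $\mathrm{fix}(D[P],s-1)$ equilibria.*

*Proof.* Take an extremal system on $D[P]$ with $s-1$ values. Add a value $\bot$, which a mechanism outputs whenever one of its parents in $P$ has value $\bot$. Give $I$ constant mechanisms. The old equilibria persist.

The new system is solvable: process the strong components of $D[P\setminus B]$ in order, evaluating singletons and assigning $\bot$ throughout larger components. Apply Theorem 3.1 to the graph obtained from $D$ by deleting all edges at $I$. □

When $P=V$, no system has more than $\mathrm{fix}(D,s)$ equilibria. In that case, having a simple lift costs at most one alphabet symbol in this extremal count.

## 4 Retained coordinates inside feedback

When cycles meet $I$, a choice of solutions on $P$ must also leave the retained equations uniquely solvable. We now turn that requirement into a finite test.

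For $U\subseteq P$, let $J(U)$ be the set of vertices of $I$ with an edge into $U$. A *response for $U$* is a map $\phi:Y_I\to Y_P$ with these properties:

- **(R1)** $\phi(c)$ depends only on $c_{J(U)}$, and $\phi_{P\setminus U}$ is constant. This constant is its *base*.
- **(R2)** Each state $(c,\phi(c))$ satisfies the equations of $G$ in $U$.
- **(R3)** The system $G^\phi(c)=G_I(c,\phi(c))$ on $Y_I$ is simple. It may have self-dependence.

By induction on $|U|$, let $\mathcal R_U$ consist of the responses for $U$ that also satisfy:

- **(R4)** For all $W\subsetneq U$ and $c\in Y_I$, some $\psi\in\mathcal R_W$ has $\psi(c)=\phi(c)$.

**Definition 4.1.** A $D$-respecting system $G$ is *coherent* if, for every $U\subseteq P$, each element of $Y_{P\setminus U}$ is the base of a member of $\mathcal R_U$.

Coherence depends only on $D$, $I$ and the tables of $G$. For $I=\varnothing$ it is solvability.

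**Theorem 4.2.** *(a) For every $D$ and $q$, each member of $\mathcal Q(D,q)$ is coherent.*

*(b) Suppose $P\ne\varnothing$, any two distinct vertices of $P$ are joined in both directions, and every fibre on $P$ has at least $(|Y_I|+1)|P|-1$ elements. Then $\mathcal Q(D,q)$ is exactly the set of coherent systems.*

The edges incident with $I$ are unrestricted in (b).

### 4.1 Necessity: read responses from a lift

*Proof of (a).* Let $F$ be a simple lift. Fix $U\subseteq P$ and a fine clamp on $P\setminus U$. Let $x(c)\in X_P$ be the solution when $I$ is also clamped to $c$, and put $\phi(c)=q_P(x(c))$.

The equations in $U$ read $c$ only through $c_{J(U)}$, so uniqueness gives (R1). The identity $qF=Gq$ gives (R2). If only part of $I$ is clamped, the fine solutions are the states $(c,x(c))$ for which $c$ solves the corresponding intervention on $G^\phi$. This gives (R3).

We show by induction on $|U|$ that all responses obtained in this way lie in $\mathcal R_U$. Given $W\subsetneq U$ and $c$, clamp $P\setminus W$ to its values in $x(c)$. The resulting response $\psi$ lies in $\mathcal R_W$ by induction, and uniqueness gives $\psi(c)=\phi(c)$. Hence (R4) holds. Surjectivity of $q$ supplies every base. □

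### 4.2 Sufficiency: choose solutions from large faces to small ones

*Proof of (b).* By Lemma 2.2(b), we may take $X_i=Y_i\times Z$ for $i\in P$, where $|Z|=(|Y_I|+1)|P|-1$. Apply Lemma 3.2 with $M=Y_I$ and $m=|P|$.

**Tags.** For nonempty $U\subseteq P$ and $a\in Y_I$, say that $(y,z)\in X_P$ has *tag* $(U,a)$ if

$$z_i=d\big(a,\{z_j:j\in P\setminus U\}\big)\qquad(i\in U).$$

By Lemma 3.2, the set of entries of $z$ determines both $a$ and the common value $t$ on $U$. Since $U=\{i:z_i=t\}$, a point has at most one tag. We need one further fact.

($\ast$) *Suppose $(y,z)$ and $(y',z')$ agree outside $W$ and have tags $(U,a)$ and $(U',a')$, with $W\subsetneq U$ and $W\subsetneq U'$. Then their tags coincide.*

Indeed, deleting the coordinates in $W$ changes neither set of hidden entries. These sets are therefore equal and determine the same $t$. Both $z$ and $z'$ equal $t$ on $W$, so $z=z'$.

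**Marking.** For $W\neq\varnothing$, a *$W$-face* is a subset of $X_P$ obtained by fixing the coordinates outside $W$. Its *base* is the coarse image of those fixed values. Choose a set $M_W\subseteq Y_I$ containing exactly one extension of each element of $Y_{J(W)}$.

We process the faces in decreasing order of $|W|$. At a $W$-face $\Phi$, we choose $\psi_\Phi\in\mathcal R_W$ with the base of $\Phi$. For certain $a\in M_W$, we then *mark* the unique point of $\Phi$ with coarse part $\psi_\Phi(a)$ and tag $(W,a)$.

Call a marked point of $\Phi$ *inherited* if its tag is $(U,a)$ with $U\supsetneq W$. All such points were marked before $\Phi$ is processed, and there is at most one. By ($\ast$), any two have the same tag $(U,a)$. They also lie in the same $U$-face, which marks at most one point with that tag.

The choices at $\Phi$ are as follows.

- If there is no inherited point, take any $\psi_\Phi$ supplied by coherence. Mark a point for each element of $M_W$.
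- If $(y,z)$ is inherited with tag $(U,a)$, then $y=\phi(a)$ for some $\phi\in\mathcal R_U$. By (R4), choose $\psi_\Phi\in\mathcal R_W$ with $\psi_\Phi(a)=y$. It has the required base. Mark a point for each element of $M_W$ except the one agreeing with $a$ on $J(W)$.

When all faces have been processed, the following holds.

($\ast\ast$) *For every $W$-face $\Phi$ and $c\in Y_I$, exactly one marked point of $\Phi$ has a tag $(U,a)$ with $U\supseteq W$ and $a_{J(W)}=c_{J(W)}$.*

Denote this point by $x^\Phi(c)$. By (R1), its coarse part is $\psi_\Phi(c)$.

**The lift.** For $i\in I$, put $F_i=G_iq$. For $i\in P$, let $\Lambda$ be the $\{i\}$-face through $x\in X_P$, and put

$$F_i(c,x)=x^\Lambda(c)_i.$$

This reads only $x_{P\setminus\{i\}}$ and $c_{J(\{i\})}$, so $F$ respects $D$. Property (R2) and the absence of self-dependence in $G_i$ give $q_iF_i=G_iq$.

Equation $i\in P$ holds at $(c,x)$ exactly when $x$ is marked with a tag $(U,a)$ such that $i\in U$ and $a$ agrees with $c$ on $J(\{i\})$. Tags are unique, and $J(W)=\bigcup_{i\in W}J(\{i\})$. Thus ($\ast\ast$) shows that $x^\Phi(c)$ is the only solution in $\Phi$ of the equations in $W$.

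Finally, take an intervention whose free set in $P$ is $W$. If $W\ne\varnothing$, it specifies a face $\Phi$. Its solutions are the states $(c,x^\Phi(c))$ for which $c$ solves the corresponding intervention on $G^{\psi_\Phi}$. By (R3) there is exactly one. If $W=\varnothing$, apply (R3) to the constant response in $\mathcal R_\varnothing$ with the clamped base. □

### 4.3 Relation to the graph criteria

A coherent system is solvable. Given an intervention, choose a response $\phi$ with the appropriate free set and base, and solve the intervened $G^\phi$.

If $D[P]$ is acyclic, $\phi(c)$ is the only solution on $P$ for each $c$. Every solution then has the form $(c,\phi(c))$, and (R3) makes $G$ simple. Thus Theorem 4.2(a) contains the preservation direction of [1].

Coherence therefore characterizes $\mathcal Q(D,q)$ in all three cases below.

| Graph condition | Fibres on $P$ | Quotients of simple systems |
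|---|---|---|
| $D[P]$ acyclic [1] | arbitrary | simple systems |
| Every cycle lies in $P$ | at least $k_0$ | solvable systems |
| $D[P]$ complete | at least $(\lvert Y_I\rvert+1)\lvert P\rvert-1$ | coherent systems |

## 5 How small the fibres can be

On the complete graph with $P=V$ and $n\ge2$, Theorem 4.2 lifts every solvable system using fibres of size $2n-1$, whatever the coarse alphabets. For example, $G_i(y)=-\sum_{j\ne i}y_j$ over $\mathbb Z_s$ has such a lift and has $s^{n-1}$ equilibria. The linear order of this fibre bound is optimal.

**Proposition 5.1.** *For $n\ge4$, there is a solvable system on the complete loopless graph with $n$ vertices such that every simple lift has a fibre of size at least $n-2$.*

*Proof.* Put $m=n-2$. Use bits $y_1,\dots,y_m$ and two coordinates $y_u,y_v\in\{1,\dots,m\}$. Let $G_v=y_u$. Let $G_u$ be the least $j$ with $y_j=1$, or $y_v$ if there is none. Let $G_j=0$ exactly when $y_v=j$ and all the other bits are zero.

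We check solvability. If two or more bits are free, or some clamped bit is $1$, set all free bits to $1$ and evaluate $u$, then $v$, where free. If all bits are clamped to zero, the remaining equations only copy values.

In the remaining case, one bit $j$ is free and the others are zero. Clamping $u$ or $v$ leaves acyclic equations. If both are free, the only solution is

$$y_j=0,\qquad y_u=y_v=j.\tag{7}$$

Given a simple lift, put $A_j=q_j^{-1}(0)$. Colour each clamp in $\prod_jA_j$ by the coarse value of $u$ in its unique solution. Now release bit $j$. By (7), the resulting solution has $x_j\in A_j$ and coarse value $j$ at $u$. It remains the solution when $j$ is clamped to $x_j$.

So every line of $\prod_jA_j$ in direction $j$ contains a point of colour $j$. That colour has density at least $1/|A_j|$. Hence $\sum_j1/|A_j|\le1$, and some $|A_j|\ge m$. □

On other graphs, the fibres must be allowed to grow with the coarse alphabets. The count in the next proof is Khrapchenko's parity argument [12], in the rectangle form of Karchmer and Wigderson [13].

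**Proposition 5.2.** *On the graph $a\to u\rightleftarrows v\leftarrow b$, for each $m\ge2$ there is a solvable system such that every simple lift has a fibre of size at least $\sqrt{m/2}$.*

*Proof.* Let $Y_a$ and $Y_b$ be the binary strings indexed by $\mathbb Z_m$ of even and odd parity, respectively. Give both coordinates constant mechanisms. Put $Y_u=\mathbb Z_m\times\{0,1\}$ and $Y_v=\mathbb Z_m$, and define

$$G_u(\alpha,j)=(j,\alpha_j),\qquad G_v(\beta,(j,\epsilon))=\begin{cases}j&\epsilon\ne\beta_j,\\ j+1&\epsilon=\beta_j.\end{cases}$$

Solutions of this pair correspond to indices $j$ with $\alpha_j\ne\beta_j$. Such an index always exists, so $G$ is solvable.

Take a simple lift with fibres of size at most $k$, and fix fine representatives of all $\alpha$ and $\beta$. The inputs $(\alpha,\beta)$ solved by a given $(x_u,x_v)$ form a rectangle. At most $2mk^2$ of these rectangles are nonempty, and they partition $Y_a\times Y_b$.

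Within one rectangle, all pairs differ at a fixed index. Its pairs at Hamming distance one therefore form a matching. If there are $\nu$ of them, the rectangle has at least $\nu^2$ elements. There are $m2^{m-1}$ such pairs in total, so Cauchy–Schwarz gives

$$m^24^{m-1}\le2mk^2\sum\nu^2\le2mk^2\,4^{m-1}.$$

Thus $k^2\ge m/2$. □

## 6 A limit to stronger classifications

For fixed $q$, membership in $\mathcal Q(D,q)$ can be decided by enumeration. In the three cases of Section 4.3, it also becomes independent of the fibres beyond a computable size. This fails on some graphs.

**Theorem 6.1.** *There is a loopless graph $D$ on 13 vertices, with a distinguished vertex $h$, for which the following problem is undecidable. Given finite sets $Y_i$ and the tables of a $D$-respecting $G$, does $G$ have a simple lift along some $q$ with finite fibres and $q_h$ injective?*

We use the theorem of Gurevich and Koryakov [14]: it is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane. Wang tiles are unit squares with coloured edges, placed without rotation so that adjacent colours match.

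### 6.1 The coarse system

The graph has four *counters* $r_0,r_1,s_0,s_1$, eight *readers* $t_{ij},t'_{ij}$ for $i,j\in\{0,1\}$, and the vertex $h$. Its edges are

$$r_0\rightleftarrows r_1,\qquad s_0\rightleftarrows s_1,\qquad t_{ij}\rightleftarrows t'_{ij},\qquad r_i\to t_{ij}\leftarrow s_j,$$

together with $h\rightleftarrows v$ for all $v$ in $N=V\setminus\{h\}$.

Let $T$ be a finite nonempty tile set. Each counter holds a *phase* in $\mathbb Z_3\cup\{\bot\}$. Its mechanism adds one to its partner's phase, with $\bot+1=\bot$. Each reader holds a tile and copies its partner's tile. The state at $h$ is a vector in $\{0,1\}^N$. Every $v\in N$ also holds an *echo bit* $e_v$, whose mechanism copies entry $v$ of that vector.

A state has *orientation* $(i,j)$ if no phase is $\bot$, the phase of $r_i$ is that of $r_{1-i}$ plus one, and the phase of $s_j$ is that of $s_{1-j}$ plus one. A state has at most one orientation.

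An oriented state defines a $2\times2$ *block*. The tile at $t_{i'j'}$ goes in the right column exactly when $i'=i$, and in the top row exactly when $j'=j$. The state is *faulty* if it is oriented and its block violates a matching rule.

Let $U_{ij}$ consist of $r_i$, $s_j$ and all eight readers. Fix a map $\pi_{ij}:N\to U_{ij}$ that permutes $U_{ij}$ in a single cycle. Complete the system by

$$G_h(y)_v=\begin{cases}e_{\pi_{ij}(v)}&\text{if $y$ is faulty with orientation }(i,j),\\0&\text{if $y$ is not faulty}.\end{cases}$$

The system $G$ respects $D$ and is computable from $T$. We prove Theorem 6.1 by showing that $G$ has the required lift exactly when $T$ admits a doubly periodic tiling.

### 6.2 From a periodic tiling to a lift

Write the tiling as $\tau:\mathbb Z_L^2\to T$, with $3\mid L$. Extend $\tau$ arbitrarily to arguments involving $\bot$. Give the counters fine phases $p_v\in\mathbb Z_L\cup\{\bot\}$ with the same increment rule. The quotient reduces them modulo three.

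Give each reader one hidden bit. Vertex $t'_{ij}$ copies the hidden bit of $t_{ij}$. Vertex $t_{ij}$ outputs the hidden bit $0$ if the tile at $t'_{ij}$ is $\tau(p_{r_i},p_{s_j})$, and otherwise negates its partner's hidden bit. Keep the other mechanisms unchanged.

Fix an intervention. The phases are uniquely determined, since a wholly free counter pair must have both phases $\bot$. The tiles and hidden bits are then uniquely determined. In particular, a wholly free reader pair has tile $\tau(p_{r_i},p_{s_j})$ and zero hidden bits. None of these values depends on $h$ or on the echo bits.

If $h$ is clamped or the state is not faulty, the remaining values follow by direct evaluation. Otherwise let $(i,j)$ be the orientation. Some vertex of $U_{ij}$ is clamped, since if all were free the block would be a block of $\tau$. Eliminating $h$ leaves the equations $e_v=e_{\pi_{ij}(v)}$ at free vertices. Every orbit of $\pi_{ij}$ reaches a clamped vertex, so these equations have exactly one solution. The lift is simple.

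### 6.3 From a lift to a periodic tiling

Let $F$ be a finite simple lift with $X_h=Y_h$. Write $\mathbf0,\mathbf1$ for the constant vectors in $Y_h$.

Choose $u_0\in X_{r_0}$ of coarse phase zero. Let $u_{m+1}$ be the fine output of counter $r_{(m+1)\bmod2}$ on inputs $u_m$ and $\mathbf1$. Define $v_0,v_1,\dots$ in the same way for $s_0,s_1$.

For $m,l\ge0$, consider the reader pair indexed by $(m\bmod2,\,l\bmod2)$ with inputs $u_m,v_l,\mathbf1$. These are all of its external inputs, and simplicity gives it one solution. Let $\tau(m,l)$ be the tile in that solution.

We claim that $\tau$ tiles the quadrant. Fix $m,l$, and put $i=(m+1)\bmod2$ and $j=(l+1)\bmod2$. Clamp $r_{1-i}$ to $u_m$ and $s_{1-j}$ to $v_l$. Let $x^0$ and $x^1$ be the solutions when $h$ is also clamped to $\mathbf0$ and $\mathbf1$, respectively.

Both project to states with orientation $(i,j)$. On $U_{ij}$, the echo bits of $x^0$ are all zero and those of $x^1$ are all one. Hence $F_h(x^0)=\mathbf0$.

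The block of $q(x^1)$ is the restriction of $\tau$ to $\{m,m+1\}\times\{l,l+1\}$. If it violated a matching rule, then $F_h(x^1)=\mathbf1$. Both states would remain solutions after releasing $h$, contrary to simplicity. This proves the claim.

The sequences $(m\bmod2,u_m)$ and $(l\bmod2,v_l)$ are orbits of maps on finite sets, so they are eventually periodic. Thus $\tau$ is periodic in both directions on a translated quadrant, and extends from there to a doubly periodic tiling of the plane. This completes the proof of Theorem 6.1. □

Two consequences follow for this graph with $I=\{h\}$. No computable function of $G$ bounds the fibres needed for a lift when one exists. Also, some coherent system has no finite simple lift, because coherence is decidable and necessary.

## 7 Consequences and remaining questions

If all feedback runs through coordinates with enough hidden values, assuming a simple underlying system places no restriction on the coarse mechanisms beyond solvability. Retaining a coordinate on a cycle makes that assumption more restrictive. Coherence captures its full content when the partial coordinates can all read one another and their fibres are large enough.

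We leave three questions open. Can the dependence of $k_0$ on $n$ be substantially reduced? Where in $[n-2,\,2n-1]$ is the optimal fibre size for complete graphs? For which pairs $(D,I)$ is the existence of a finite simple lift decidable?

**Status.** The proofs use no computation. Their only external inputs are Hall's marriage theorem and the undecidability theorem of [14]. They have not been externally reviewed.
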